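# SIGNED STEPSIZES AND OPTIMAL PER-CONTEXT SAMPLE SIZES FOR CONTEXTUAL STOCHASTIC BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for contextual stochastic bilevel optimization (CSBO) draw a context and then draw conditional samples from it. Multilevel Monte Carlo keeps the average number of such samples small. However, existing Hessian-based and fully first-order methods still need some contexts to supply about $\epsilon^{-2}$ and $\epsilon^{-4}$ samples, respectively. We determine how many samples a context has to supply. With $m$ samples per context, $n\ge m^5$ contexts and lower-level dimension $d$, the smallest attainable gradient norm is, up to constant factors,

$$\rho=\sqrt{\frac1m\,\min\Big\{1,\ \frac{d}{\min\{m,\log n\}}\Big\}}.$$

With $s-1$ additional derivatives and $n\ge m^{5s}$, it is $\rho^s$. In particular, $\mathcal O(\sqrt d/\epsilon)$ samples per context suffice when contexts are plentiful, although solving one lower-level problem to accuracy $\epsilon$ takes $\epsilon^{-2}$ samples. The rate is attained by a fully first-order method whose stepsize changes sign with the parity of a random level. We also show that nonnegative weights on penalty gradients cannot achieve this reduction in bias.

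## 1 INTRODUCTION

Contextual stochastic bilevel optimization (Hu et al., 2023) is the problem

$$\min_{x\in\mathbb R^{d_x}}F(x):=\mathbb E_{\eta,\xi}[f(x,y^\star(x;\xi);\eta,\xi)],\qquad y^\star(x;\xi):=\arg\min_{y\in\mathbb R^{d}}\mathbb E_{\eta|\xi}[g(x,y;\eta,\xi)],\tag{1}$$

where $g$ is strongly convex in $y$. In meta-learning and personalization, the context $\xi$ is a task or a user, and $\eta$ is one of its data points. There may be very many users, but each has limited data.

Anonymous (2025) recently gave fully first-order methods for (1), based on the penalty function

$$L(x,z,y,\lambda;\eta,\xi):=f(x,z;\eta,\xi)+\lambda\big(g(x,z;\eta,\xi)-g(x,y;\eta,\xi)\big).$$

Their accelerated method draws a random level and runs an inner loop whose length is exponential in that level. At the top level, a single context supplies about $\epsilon^{-4}$ samples. These rare long loops destabilize the iteration, so the authors let the outer stepsize depend on the level and damp the high levels.

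This suggests a question. *Can a level-dependent stepsize remove the need for long inner loops, and how few samples per context are then enough?* The natural guess is $\epsilon^{-2}$, which is the cost of locating $y^\star(x;\xi)$ to accuracy $\epsilon$ and is what the Hessian-based methods of Hu et al. (2023) use. We show that this guess is correct only when $d\gtrsim\min\{\log n,\epsilon^{-2}\}$. The results are the following.

- We determine the per-context sample size that is necessary and sufficient for $\epsilon$-stationarity. Under smoothness of order $s$, with $n\ge C\epsilon^{-5}$ contexts, it is
$$\Theta\Big(\min\Big\{\epsilon^{-2/s},\ \sqrt d\,\epsilon^{-1/s}+\frac{d\,\epsilon^{-2/s}}{\log n}\Big\}\Big).\tag{2}$$
The constants do not depend on $\epsilon$, $n$, $d$ or $d_x$. The case $s=1$ is the setting of Anonymous (2025).
- The upper bound is attained by a fully first-order method (Algorithm 2) with stepsize $\pm n^{-1/2}$. The lower bound holds for every algorithm, even one that knows $f$ and $g$ and reuses its data freely.
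- The main tool is a randomized estimate of a $d$-dimensional mean whose law is a polynomial of degree $M$ in the data distribution. Its error is $\mathcal O(\sqrt d/M)$ under a variance bound alone (Lemma 3.1).
- Every estimator that puts a nonnegative weight on $\nabla_xL$ has worst-case bias $\Omega(m^{-1/2})$, even for $d=1$ (Proposition 3.5).

These results concern the demand on each context, and they do not improve the total sample count. A polynomial saving per context requires exponentially many contexts, which the lower bound shows to be unavoidable. We count samples and gradient evaluations only. The inner loop draws from a $d$-dimensional Fourier density, and we make no claim about its arithmetic cost.

### 1.1 Related Work

Fully first-order stochastic bilevel methods originate with Kwon et al. (2023). Finite differences on a shared sample appear in Yang et al. (2023) and Kwon et al. (2024). Recent optimality results include Gu et al. (2026) and Pan & Yang (2026). All of these count oracle calls to a single lower-level problem.

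For conditional stochastic optimization, where $y^\star$ is a conditional mean, Hu et al. (2020) prove lower bounds for an oracle with prescribed bias. He & Kasiviswanathan (2023) use extrapolation to reach bias $\mathcal O(m^{-k})$, given $2k$ derivatives of the outer gradient and $2k$ moments of the noise. This corresponds to the first branch of (2). We obtain that branch for implicit lower levels with two moments, and determine exactly when it can be improved.

The closest statistical results concern populations of coins. From $m$ tosses of each of $n$ coins, the law of the biases can be learned at Wasserstein rate $\max\{1/m,1/\sqrt{m\log n}\}$ when $n$ is large enough (Tian et al., 2017; Vinayak et al., 2019). This equals $\rho$ for $d=1$. Tian et al. (2017) and Li et al. (2015) also treat multivariate discrete models, without the sharp dependence on dimension. In our setting the noise law is arbitrary and the parameter is defined implicitly.

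Our mean estimate borrows its design from quantum algorithms, whose output probabilities are low-degree polynomials in the input (Beals et al., 2001). Cornelissen et al. (2022) obtained quantum error $\sqrt d/M$ up to logarithms, and Tang (2025) reduced the loss to $\log d$. We use the Fourier readout of Jordan (2005), together with the phase $(1+iY)/(1-iY)$ and the coarse-to-fine scheme of Kothari & O'Donnell (2023). Our proof is classical and self-contained. It avoids logarithmic losses by controlling the gradient of the phase.

Several other ingredients are classical:

- The signed weights are those of the generalized jackknife (Schucany et al., 1971). Lemaire & Pagès (2017) use related weights in multilevel Monte Carlo.
- The median step follows Nemirovski & Yudin (1983) and Hsu & Sabato (2016).
- Taylor corrections from independent samples follow Nemirovski (2000).
- The lower bound uses moment matching (Lepski et al., 1999).

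### 1.2 Preliminaries and Notation

We write $\log$ for the base-two logarithm and set $[M]:=\{1,\dots,M\}$. Gradients in $x$ and $y$ are $\nabla_1$ and $\nabla_2$. Higher derivatives carry the operator norm. A bar denotes expectation over $\eta$ given $\xi$, as in $\bar f$ and $\bar g$.

An *$(m,n)$-algorithm*, where $n\ge2$, draws at most $n$ independent contexts and at most $m$ independent conditional samples for each draw. It then outputs a point $\hat x$. The quantity $\rho=\rho(m,n,d)$ is defined in the abstract and satisfies $1/m\le\rho\le m^{-1/2}$.

Given points $u_1,\dots,u_N$, consider for each $u_i$ the smallest closed ball centered at $u_i$ that contains more than $N/2$ of the points. We let $\operatorname{med}(u_1,\dots,u_N)$ be the first $u_i$ whose ball has the least radius.

## 2 ALGORITHMS

Fix an integer $s\ge1$ and positive constants $\mu\le\ell$, $\tau$, $b$ and $\Delta$, and put $\kappa:=\ell/\mu$. The constants $c$ and $C$, and those hidden in asymptotic notation, depend only on these.

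**Assumption 2.1.** *All functions are measurable, the expectations in (1) are finite, and the following hold.*

*(i) For every $x,\eta,\xi$, the function $g(x,\cdot;\eta,\xi)$ is $\mu$-strongly convex.*

*(ii) For every $\eta,\xi$, the maps $f,\nabla f,\dots,\nabla^sf$ and $\nabla g,\dots,\nabla^{s+1}g$ are $\ell$-Lipschitz in $(x,y)$.*

*(iii) For every $x,y,\xi$, we have $\mathbb E_{\eta|\xi}\|\nabla g-\nabla\bar g\|^2\le\tau^2$.*

*(iv) We are given $x_1$ with $F(x_1)-\inf F\le\Delta$. For every $x,\xi$ we are given $y^0$ with $\bar g(x,y^0;\xi)-\min_y\bar g(x,y;\xi)\le b$.*

For $s=1$, these are the conditions of Anonymous (2025), with the initial gaps stated explicitly. The ball $\mathcal B$ with center $y^0$ and radius $\sqrt{2b/\mu}$ contains $y^\star$.

We use the following standard facts (Ghadimi & Wang, 2018, applied to each $\xi$). The gradient $\nabla F$ is bounded by $C$, is $C$-Lipschitz, and satisfies

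$$\nabla F(x)=\mathbb E_\xi[\Psi(y^\star(x;\xi))],\qquad \Psi(y):=\big(\nabla_1\bar f-\nabla^2_{12}\bar g\,(\nabla^2_{22}\bar g)^{-1}\nabla_2\bar f\big)(x,y;\xi).\tag{3}$$

### 2.1 The Inner Algorithm

We first design an inner loop that has access to an entire distribution, but whose output law depends on that distribution polynomially.

**Definition 2.2.** *A rule assigns to every probability law $P$ on a given space a probability law $\nu_P$ on a Euclidean space. It has degree at most $M$ if*

$$\nu_P=\int\mathcal K(\zeta_1,\dots,\zeta_M;\cdot)\,dP^{\otimes M}\quad\text{for all }P,$$

*where $\mathcal K$ is a signed kernel of uniformly bounded total variation.*

Drawing one sample from $P$ is a rule of degree one. Applying a fixed map to the input or the output does not raise the degree. By Fubini's theorem, degrees add when rules are run in succession, even if these maps depend on earlier outputs. The kernel $\mathcal K$ may be negative, so a rule of degree $M$ can be more accurate than any estimator based on $M$ samples.

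Lemma 3.1 provides a rule $\mathrm{MEAN}(\cdot\,;\sigma,J)$ for estimating a mean. For a batch $\zeta=(\eta_1,\dots,\eta_B)$, write $g_\zeta(y):=B^{-1}\sum_ig(x,y;\eta_i,\xi)$.

**Algorithm 1**

**Input:** $x$, $\xi$, an integer $J\ge0$, and a law $P$ on batches of size $B$.

1. Draw $\zeta\sim P$. Starting from $y^0$, take $\lceil\kappa\ln B\rceil$ gradient steps on $g_\zeta$ with stepsize $1/\ell$. Call the result $y$.
2. For $e=1,\dots,J$, repeat $\lceil2\kappa\rceil$ times the update $y\leftarrow y-\ell^{-1}\mathrm{MEAN}(P_y;\tau/\sqrt B,e)$. Here $P_y$ is the law of $\nabla g_\zeta(y)$ under $\zeta\sim P$.
3. Run steps 1–2 independently $2s+2$ times in total, and take the med of the results.

**Output:** the projection of this point onto $\mathcal B$.

### 2.2 Derivation of Algorithm 2

Algorithm 1 cannot be run on the true batch law $P=\mathbb P_{\eta|\xi}^{\otimes B}$. It can be run, using gradients only, on the empirical law $\hat P_j$ of $j$ independent batches. Lemma A.1 shows that any rule of degree at most $M$ satisfies the exact identity

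$$\nu_P=\sum_{j=1}^Mc_j\,\mathbb E[\nu_{\hat P_j}],\qquad c_j:=(-1)^{M-j}\frac{j^M}{j!\,(M-j)!},\qquad\Lambda:=\sum_{j=1}^M|c_j|\le(2e)^M.\tag{4}$$

We therefore draw the level $j$ with probability $|c_j|/\Lambda$ and give the stepsize the sign of $c_j$. In expectation, the outer iteration then moves as if the inner loop had used the true law.

**Algorithm 2**

**Input:** $x_1$ and integers $J,M,B$.

For $k=1,\dots,n$:

1. Draw $\xi_k\sim\mathbb P_\xi$. Draw $j_k\in[M]$ with $\Pr(j_k=j)=|c_j|/\Lambda$.
2. Draw $j_k$ batches of size $B$ from $\mathbb P_{\eta|\xi_k}$. Run Algorithm 1 at $(x_k,\xi_k)$ on their empirical law to obtain $y_k$.
3. Using fresh conditional samples, compute the first-order estimator $\widehat\Psi_k$ of Lemma A.5 at $y_k$.
4. Set $x_{k+1}=x_k-(-1)^{M-j_k}\,n^{-1/2}\,\widehat\Psi_k$.

**Output:** $\hat x$, drawn uniformly from $x_1,\dots,x_n$.

For $s=1$, the estimator $\widehat\Psi_k$ can be taken to be a penalty gradient $\nabla_xL$.

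## 3 COMPLEXITY ANALYSIS

The analysis rests on the following lemma, proved in Appendix A.3.

**Lemma 3.1.** *For every $\sigma>0$ and integer $J\ge1$, there is a rule $\mathrm{MEAN}(\cdot\,;\sigma,J)$ on laws in $\mathbb R^d$, of degree $\mathcal O(\sqrt d\,2^J)$, with the following property. If $X\sim P$ has mean $\theta$ and $\mathbb E\|X-\theta\|^2\le\sigma^2$, then the output $\hat\theta$ satisfies $\mathbb E\|\hat\theta-\theta\|\le72\,\sigma2^{-J}$.*

The next two theorems are proved in Appendices A.6 and A.7.

**Theorem 3.2.** *Suppose Assumption 2.1 holds. There is a constant $m_0$ such that, for $m\ge m_0$ and suitable $J,M,B$, Algorithm 2 is an $(m,n)$-algorithm and*

$$\frac1n\sum_{k=1}^n\mathbb E\|\nabla F(x_k)\|^2\le C\big(\rho^{2s}+n^{-2/5}\big).$$

*It evaluates $\mathcal O(m\log m)$ gradients per context and no higher derivatives.*

**Theorem 3.3.** *Let $m,d\ge1$ and $n\ge2$. For every $(m,n)$-algorithm, there is an instance satisfying Assumption 2.1, with $d_x=1$, on which $\mathbb E\|\nabla F(\hat x)\|\ge c\rho^s$. This holds even if the algorithm knows $f$ and $g$.*

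Let $\mathcal E_s(m,n,d)$ be the infimum, over $(m,n)$-algorithms, of the worst-case value of $\mathbb E\|\nabla F(\hat x)\|$.

**Corollary 3.4.** *If $n\ge m^{5s}$, then $\mathcal E_s(m,n,d)=\Theta(\rho^s)$. If $\epsilon\in(0,1)$ and $n\ge C\epsilon^{-5}$, then the least $m$ with $\mathcal E_s(m,n,d)\le\epsilon$ is given by (2).*

*Proof.* The two theorems give $c\rho^s\le\mathcal E_s\le C(\rho^s+n^{-1/5})$. For $m<m_0$, the upper bound holds because $\nabla F$ is bounded. The first claim now follows from $\rho\ge1/m$. For the second, $\rho\le t$ holds exactly when $m\ge\min\{t^{-2},\max\{\sqrt d/t,\ d/(t^2\log n)\}\}$. □

For $s=1$ and $n\ge m^5$, there are three regimes:

- If $d\ge\min\{m,\log n\}$, the usual error $m^{-1/2}$ is optimal.
- If $d\le\log n\le m$, more contexts reduce the error to $\sqrt{d/(m\log n)}$.
- If $d\le m\le\log n$, the error is $\sqrt d/m$, and further contexts do not improve its order.

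The last result, proved in Appendix A.8, explains the role of the signs.

**Proposition 3.5.** *Let $s=d=1$. Consider any randomized procedure that uses $x$, a context and $m$ conditional samples to choose a weight $W\ge0$ and the remaining arguments of $\nabla_xL$. There are an instance satisfying Assumption 2.1 and a point $x$ at which $\|\mathbb E[W\nabla_xL]-\nabla F(x)\|\ge c/\sqrt m$.*

## A Proofs of Main Results

### A.1 Methodologies and Roadmap

Appendix A.2 proves (4) and a tail bound for the med. Appendix A.3 constructs a low-degree rule that halves the error of a mean estimate, and then iterates it. Appendix A.4 deduces that Algorithm 1, run on the true law with degree $M$, has error of order $\sqrt d/(M\sqrt B)$. Appendix A.5 converts an error in $y$ into a hypergradient bias of the order of its $s$-th power. The sample budget requires $MB\lesssim m$, and the factor $\Lambda$ requires $M\lesssim\log n$. These two constraints produce $\rho$ in Appendix A.6. The lower bounds are independent of this argument.

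### A.2 Useful Lemmas

**Lemma A.1.** *Every rule of degree at most $M$ satisfies (4).*

*Proof.* For independent $\zeta_1,\zeta_2,\dots\sim P$,

$$j^M\,\mathbb E[\nu_{\hat P_j}]=\sum_{i\in[j]^M}\mathbb E[\mathcal K(\zeta_{i_1},\dots,\zeta_{i_M};\cdot)].$$

Each summand depends only on which indices coincide. A pattern with $r$ distinct indices occurs $j(j-1)\cdots(j-r+1)$ times. The right side is therefore a polynomial in $j$ of degree at most $M$. It vanishes at $j=0$, and its coefficient of $j^M$ is $\nu_P$. Taking the $M$-th finite difference at $0$ and dividing by $M!$ gives the identity. Finally, $\Lambda\le2^MM^M/M!\le(2e)^M$. □

**Lemma A.2.** *If $u_1,\dots,u_N$ are independent and $\Pr(\|u_i-\theta\|>t)\le p$ for each $i$, then*

$$\Pr(\|\operatorname{med}(u_1,\dots,u_N)-\theta\|>3t)\le(4p)^{N/2}.$$

*Proof.* Except with probability $2^Np^{N/2}$, more than half of the points lie within $t$ of $\theta$. In that case the selected ball has radius at most $2t$ and contains one of those points. □

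### A.3 The Polynomial Mean Estimator

**Lemma A.3.** *For $0<r\le1/2$, there is a rule of degree $\mathcal O(\sqrt d/r)$ whose output $u$ always satisfies $\|u\|\le r$. If $X\sim P$ has $\mathbb E\|X\|^2\le1$ and mean $\theta$ with $\|\theta\|\le r$, then $\Pr(\|u-\theta\|>r/6)\le1/16$.*

*Proof.* Put $\gamma:=2^{-8}$ and $K:=\sqrt d/(\gamma^2r)$. Let $\psi$ be the square root of the density of $\mathcal N(0,\gamma^2I_d)$. For $\omega\in\mathbb R^d$, write $Y:=\langle\omega,X\rangle$ and define

$$S(\omega):=\frac1r\,\mathbb E\frac{r-iY}{1-irY}=1-\frac{i(1-r^2)}r\,\mathbb E\frac{Y}{1-irY},\qquad\varphi:=\frac r{1-r^2}\operatorname{Im}\frac1S,\qquad\Phi:=\psi\,e^{iK\varphi}.$$

These functions exist for every $P$, because the integrands are bounded and $\operatorname{Re}S=\mathbb E\frac{1+Y^2}{1+r^2Y^2}\ge1$. Only Steps 1 and 2, and the final success bound, use the moment conditions.

*Step 1: the gradient of the phase is close to $\theta$.* Differentiation gives

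$$\nabla\varphi=\operatorname{Re}\Big[S^{-2}\,\mathbb E\frac X{(1-irY)^2}\Big].$$

Let $v(\omega):=(\mathbb EY^2)^{1/2}$. Since $|(1-irY)^{-2}-1|\le2r|Y|$, the Cauchy–Schwarz inequality yields

$$\Big\|\mathbb E\frac X{(1-irY)^2}-\theta\Big\|\le2rv.$$

The identity $\frac Y{1-irY}=Y+\frac{irY^2}{1-irY}$ gives $|S-1|\le|\langle\omega,\theta\rangle|/r+v^2$. As $|S|\ge1$,

$$|S^{-2}-1|\le2\min\{1,|S-1|\}\le2\big(|\langle\omega,\theta\rangle|/r+v\big).$$

Hence $\|\nabla\varphi-\theta\|\le4rv+2|\langle\omega,\theta\rangle|$. We also have $\int\psi^2v^2\le\gamma^2$ and $\int\psi^2\langle\omega,\theta\rangle^2\le\gamma^2r^2$. Therefore

$$\int\psi^2\,\|\nabla\varphi-\theta\|^2\le36\gamma^2r^2.\tag{5}$$

*Step 2: the Fourier transform concentrates near $K\theta$.* Let $\widehat\Phi(t):=(2\pi)^{-d/2}\int e^{-i\langle t,\omega\rangle}\Phi(\omega)\,d\omega$, so that $|\widehat\Phi|^2$ is a probability density. We use Plancherel's theorem, (5) and $\int\|\nabla\psi\|^2=d/(4\gamma^2)$ to obtain

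$$\begin{aligned}\int\Big\|\frac tK-\theta\Big\|^2|\widehat\Phi(t)|^2dt&=\frac1{K^2}\int\|\nabla\Phi-iK\theta\Phi\|^2\\&=\frac d{4\gamma^2K^2}+\int\psi^2\|\nabla\varphi-\theta\|^2\le37\gamma^2r^2.\end{aligned}$$

By Markov's inequality, the set $\mathcal G:=\{t:\|t/K-\theta\|\le r/6\}$ satisfies

$$\int_{\mathcal G}|\widehat\Phi|^2\ge1-36\cdot37\gamma^2\ge\frac{31}{32}.\tag{6}$$

*Step 3: polynomial approximation, uniformly in $P$ and $\omega$.* Let $U:=(1+iY)/(1-iY)$, so that $|U|=1$. For complex $|w|<1$, set

$$Z(w,\omega):=\mathbb E\frac{1-wU}{1+wU}=1+2\sum_{l\ge1}(-w)^l\,\mathbb EU^l.\tag{7}$$

Write $w_t:=(1-t)/(1+t)$. Direct calculation gives $Z(w_r,\omega)=rS(\omega)$ and $Z(w_r,-\omega)=r\overline{S(\omega)}$. Moreover, $\operatorname{Re}Z\ge\frac{1-|w|}{1+|w|}\ge t$ whenever $|w|\le w_t$. It follows that

$$A(w):=\exp\Big(\frac{Kr^2}{2(1-r^2)}\Big[\frac1{Z(w_{r/2}w,\omega)}-\frac1{Z(w_{r/2}w,-\omega)}\Big]\Big)=:\sum_{l\ge0}a_lw^l$$

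is analytic near the closed unit disc, and $|A|\le e^{3Kr}$ on that disc. Put $q:=w_r/w_{r/2}$. Then $A(q)=e^{iK\varphi(\omega)}$. Also $q\le e^{-r}$, because $-\ln w_t$ has derivative at least $2$.

Let $N_0:=\lceil3K+5/r\rceil$. The Poisson kernel $\sum_{l\in\mathbb Z}q^{|l|}e^{ilt}$ is nonnegative and has mean one. Averaging $A(e^{it})e^{-iN_0t}$ against it gives $|\sum_la_lq^{|l-N_0|}|\le e^{3Kr}$. Multiplying by $q^{N_0}$ shows that

$$\widetilde A(\omega):=\sum_{l<N_0}a_l\,(q^l-q^{2N_0-l})\quad\text{satisfies}\quad|\widetilde A-e^{iK\varphi}|\le q^{N_0}e^{3Kr}\le e^{-5}<\delta:=2^{-7}.$$

*Step 4: the rule.* Set $\Phi_1:=\psi\widetilde A/(1+\delta)$. For every $P$, we have $\|\Phi_1\|_{L^2}\le1$ and $\|\Phi_1-\Phi\|_{L^2}\le2\delta$. Draw $t$ from the subprobability density $|\widehat\Phi_1|^2$, and output the projection of $t/K$ onto the ball of radius $r$ about $0$. With the remaining probability, output $0$.

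By (7), each $a_l$ is a polynomial in the numbers $\mathbb EU^{\pm1},\dots,\mathbb EU^{\pm l}$. Each of its monomials has at most $l$ factors, and its coefficients depend only on $d$ and $r$. Thus $\Phi_1=\mathbb E[\Phi_{\mathbf X}]$ for $\mathbf X\sim P^{\otimes N_0}$, where $\Phi_{\mathbf X}$ does not depend on $P$ and $|\Phi_{\mathbf X}|\le C_{d,r}\psi$. With an independent copy $\mathbf X'$,

$$|\widehat\Phi_1|^2=\mathbb E\operatorname{Re}\big(\widehat\Phi_{\mathbf X}\overline{\widehat\Phi_{\mathbf X'}}\big),$$

and the function inside the expectation has $L^1$ norm at most $C_{d,r}^2$. The remaining mass is one minus the integral of this density. The rule therefore has degree at most $2N_0=\mathcal O(\sqrt d/r)$.

Under the moment conditions, the projection does not increase the distance to $\theta$. By (6), the success probability is at least $(\sqrt{31/32}-2\delta)^2\ge15/16$. □

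*Proof of Lemma 3.1.* Let $r_i:=12\sigma2^{-i}$. Let $\hat\theta_0$ be the med of $J+2$ independent draws from $P$. For $i=0,\dots,J-1$, apply Lemma A.3 with $r=2^{-i-1}$ to the law of $(X-\hat\theta_i)/(2r_0)$, independently $2(J-i)$ times. Obtain $\hat\theta_{i+1}$ by adding $2r_0$ times the med of the outputs to $\hat\theta_i$. Return $\hat\theta_J$.

The degree is at most

$$J+2+C\sqrt d\sum_{i<J}(J-i)2^i=\mathcal O(\sqrt d\,2^J).$$

We always have $\|\hat\theta_{i+1}-\hat\theta_i\|\le r_i$. If $\|\hat\theta_i-\theta\|\le r_i$, then the hypotheses of Lemma A.3 hold. In that case Lemma A.2 shows that $\|\hat\theta_{i+1}-\theta\|>r_{i+1}$ has conditional probability at most $4^{-(J-i)}$. Call this event a failure at stage $i$. We split the expected error into three parts.

- *A bad start.* Chebyshev's inequality and Lemma A.2 give $\Pr(\|\hat\theta_0-\theta\|>t)\le(6\sigma/t)^{J+2}$. On the event $\|\hat\theta_0-\theta\|>r_0$, the final error is at most $3\|\hat\theta_0-\theta\|$. Integrating the tail bounds this contribution by $6r_02^{-J-2}\le2r_J$.
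- *A good start and a first failure at stage $i$.* The final error is at most $3r_i$. These events contribute at most $\sum_{i<J}3r_i4^{-(J-i)}\le3r_J$.
- *A good start and no failure.* The final error is at most $r_J$.

The total is at most $6r_J=72\sigma2^{-J}$. □

### A.4 The Convergence Rate of the Inner Loop

**Lemma A.4.** *Algorithm 1 is a rule of degree at most $C_0\sqrt d\,2^J$ for a constant $C_0\ge1$. If $J=0$, its degree is at most $2s+2$. For $P=\mathbb P_{\eta|\xi}^{\otimes B}$, its output satisfies*

$$\mathbb E\|y-y^\star\|^s\le C\big(2^{-J}B^{-1/2}\big)^s.$$

*Proof.* The degree bounds follow from Lemma 3.1 by adding degrees.

Let $\delta_e$ be the expected distance to $y^\star$ after epoch $e$ of one run, with $\delta_0$ referring to the end of step 1. The minimizer of $g_\zeta$ lies within $\|\nabla g_\zeta(y^\star)\|/\mu$ of $y^\star$. A gradient step on $g_\zeta$ or on $\bar g$ contracts distances by the factor $1-1/\kappa$. Therefore

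$$\delta_0\le\frac{2\tau}{\mu\sqrt B}+\frac{\sqrt{2b/\mu}}B,\qquad\delta_e\le\frac{\delta_{e-1}}4+\frac{72\,\tau\,2^{-e}}{\mu\sqrt B},$$

where the second bound uses Lemma 3.1. Induction gives $\delta_J\le C2^{-J}B^{-1/2}$.

By Markov's inequality and Lemma A.2, the med of the $2s+2$ runs is farther than $3t$ from $y^\star$ with probability at most $(4\delta_J/t)^{s+1}$. Integrating gives the moment bound. Projection onto $\mathcal B$ preserves it. □

### A.5 Estimating the Bias

**Lemma A.5.** *Fix $x$, $\xi$, $y\in\mathcal B$ and $m\ge2$. From $\mathcal O(\log m)$ conditional samples and gradient evaluations, one can compute $\widehat\Psi$ such that*

$$\mathbb E\|\widehat\Psi\|^2\le C,\qquad\|\mathbb E\widehat\Psi-\Psi(y^\star)\|\le C\big(\|y-y^\star\|^s+m^{-s}\big).$$

*Proof.* Write $G:=\nabla_2\bar g$ and $H:=\nabla_{22}^2\bar g$. We define *terms*, which are functions of $(y,v)\in\mathbb R^d\times\mathbb R^d$, recursively.

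(a) The vector $v$ is a term.

(b) If $e_1,\dots,e_k$ are $\mathbb R^d$-valued terms, then $D_y^k\nabla_a\bar\phi\,[e_1,\dots,e_k]$ is a term. Here $a\in\{1,2\}$, and either $\phi=f$ with $0\le k\le s-1$, or $\phi=g$ with $1\le k\le s$.

(c) If $e$ is an $\mathbb R^d$-valued term, then so is $H^{-1}e$.

By Assumption 2.1, a fixed term with $j$ occurrences of $v$ is bounded by $C\|v\|^j$ and is $C\|v\|^j$-Lipschitz in $y$.

*Expansion.* Let $\mathcal De:=-D_ye\,[H^{-1}v]$. The function $\Psi$ is a difference of two terms, with $k=0$ for $f$ and $k=1$ for $g$. Each application of $\mathcal D$ raises these orders by at most one and adds one occurrence of $v$. This follows from the product rule and $D(H^{-1})=-H^{-1}(DH)H^{-1}$. For $j\le s-1$, therefore, $\mathcal D^j\Psi$ is a signed sum of $\mathcal O(1)$ terms, each with $j$ occurrences of $v$.

Now fix $v:=G(y)$, so that $\|v\|\le\ell\|y-y^\star\|\le C$. The path $y(t):=G^{-1}((1-t)v)$, for $t\in[0,1]$, joins $y$ to $y^\star$ and satisfies $y'=-H^{-1}v$. The $j$-th derivative of $\Psi(y(t))$ is $\mathcal D^j\Psi(y(t),v)$. For $j=s-1$, this derivative is $C\|v\|^s$-Lipschitz in $t$. Taylor's theorem gives

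$$\Big\|\Psi(y^\star)-\sum_{j<s}\frac{\mathcal D^j\Psi(y,v)}{j!}\Big\|\le C\|y-y^\star\|^s.\tag{8}$$

*Estimation.* Put $\lambda:=m^s$ and $T:=\lceil s\kappa\ln m\rceil$. We show by induction that each term $e$ has an estimator $\hat e$ using $\mathcal O(T)$ samples and gradients, with

$$\mathbb E\|\hat e\|^2\le C,\qquad\|\mathbb E\hat e-e\|\le Cm^{-s}.$$

In case (a), take $\hat v:=\nabla_2g(x,y;\eta,\xi)$.

In case (b), take independent estimators $\hat e_1,\dots,\hat e_k$ and a fresh sample $\eta$. Return $0$ if some $\hat e_i$ vanishes. Otherwise put $u_i:=\hat e_i/\|\hat e_i\|$ and return

$$\lambda^k\prod_{i=1}^k\|\hat e_i\|\sum_{I\subseteq[k]}(-1)^{k-|I|}\,\nabla_a\phi\Big(x,\ y+\frac1\lambda\sum_{i\in I}u_i;\ \eta,\xi\Big).\tag{9}$$

This equals an average of $D_y^k\nabla_a\phi\,[\hat e_1,\dots,\hat e_k]$ over points within $k/\lambda$ of $y$. Its norm is thus at most $\ell\prod_i\|\hat e_i\|$, and it differs from the value at $y$ by at most $\ell k\lambda^{-1}\prod_i\|\hat e_i\|$. Independence and multilinearity give both bounds.

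In case (c), start from $w_0=0$ and iterate

$$w_{t+1}=w_t-\ell^{-1}(\widetilde H_tw_t-\hat e).$$

Here $\widetilde H_tw_t$ denotes (9) with $k=1$, $a=2$, $\phi=g$, argument $w_t$ and a fresh sample. The matrix $\widetilde H_t$ is an average of Hessians, so its spectrum lies in $[\mu,\ell]$. Hence $\|w_t\|\le\|\hat e\|/\mu$. Also $\mathbb E[\widetilde H_tw_t]=H\,\mathbb Ew_t+\mathcal O(1/\lambda)$. Unrolling the recursion gives

$$\|\mathbb Ew_T-H^{-1}\mathbb E\hat e\|\le C\big((1-1/\kappa)^T+1/\lambda\big)\le Cm^{-s},$$

so $w_T$ is the required estimator.

Substituting these estimators into the sum in (8) defines $\widehat\Psi$. □

### A.6 Proof of Theorem 3.2

Let $R:=\min\{m/2,(\log n)/25\}$. Choose

$$(J,M):=\begin{cases}\big(\lfloor\log(R/(C_0\sqrt d))\rfloor,\ \lfloor R\rfloor\big)&\text{if }R\ge2C_0d,\\(0,\ 2s+2)&\text{otherwise,}\end{cases}\qquad B:=\Big\lfloor\frac m{2M}\Big\rfloor.$$

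Take $m_0\ge4s+4$ large enough that Lemma A.5 uses at most $m/2$ samples for all $m\ge m_0$. Then $B\ge m/(4M)$, and each context supplies at most $m$ samples. Algorithm 1 makes $\mathcal O(\log m)$ passes over them, which gives the gradient count.

By Lemma A.4, Algorithm 1 has degree at most $M$ in both cases. In the first case,

$$2^{-J}B^{-1/2}\le C\frac{\sqrt d}R\sqrt{\frac Rm}\le C\rho.$$

In the second case, $\min\{m,\log n\}\le50C_0d$, so $B^{-1/2}\le Cm^{-1/2}\le C\rho$. In both cases $\Lambda\le(2e)^M\le Cn^{1/10}$.

Condition on $x_k$ and $\xi_k$. Let $\nu$ be the rule of Algorithm 1, and let $P$ be the true batch law. The function $h(y):=\mathbb E[\widehat\Psi\mid y]$ is bounded on $\mathcal B$, so (4) gives

$$\Lambda\,\mathbb E\big[(-1)^{M-j_k}\widehat\Psi_k\big]=\sum_jc_j\,\mathbb E\int h\,d\nu_{\hat P_j}=\int h\,d\nu_P.$$

By Lemmas A.4 and A.5, and since $\rho\ge1/m$, the right side is within $C\rho^s$ of $\Psi(y^\star)$. Averaging over $\xi_k$ and using (3), we obtain

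$$\mathbb E\big[(-1)^{M-j_k}\widehat\Psi_k\mid x_k\big]=\Lambda^{-1}(\nabla F(x_k)+\beta_k),\qquad\|\beta_k\|\le C\rho^s.$$

The bound $\mathbb E\|\widehat\Psi_k\|^2\le C$ holds at every level because $y_k\in\mathcal B$. Smoothness of $F$ now yields

$$\mathbb E[F(x_{k+1})\mid x_k]\le F(x_k)-\frac{\|\nabla F(x_k)\|^2-\|\beta_k\|^2}{2\Lambda\sqrt n}+\frac Cn.$$

Summing over $k$ gives

$$\frac1n\sum_{k=1}^n\mathbb E\|\nabla F(x_k)\|^2\le C\rho^{2s}+\frac{2\Lambda(\Delta+C)}{\sqrt n}\le C\big(\rho^{2s}+n^{-2/5}\big).\qquad\square$$

### A.7 Proof of Theorem 3.3

We use $g=\frac12\|y-\eta\|^2$ with $\|\eta\|=1$, and we take $x_1=0$ and $y^0=0$. The derivatives of $f$ of orders $1,\dots,s+1$ will be bounded by a constant depending only on $s$. To meet the prescribed constants in Assumption 2.1, replace $g$ by $\frac\mu2\|y-c_1\eta\|^2$ and $f$ by $c_2f(x,y/c_1)$, for small constants $c_1,c_2>0$. This multiplies $F$ by $c_2$.

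Set

$$k:=\min\{m,\lceil\log n\rceil+3\},\qquad p:=\min\{d,k\},\qquad a:=\sqrt{\frac k{4em}},\qquad h:=\frac{a\sqrt p}{30k}.$$

Since $k\le5\min\{m,\log n\}$, we have $c\rho\le h\le1$.

Regard $\mathcal C:=[-a/p,a/p]^p$ as a subset of $\mathbb R^d$. For $\theta\in\mathcal C$, let $P_\theta$ give mass $(1\pm p\theta_i)/(2p)$ to $\pm\mathbf e_i$ for each $i\in[p]$. Its mean, and hence the lower-level solution, is $\theta$.

*Step 1: two separated priors with equal moments.* A ball of radius $t$ in $\mathbb R^p$ has volume at most $(5t/\sqrt p)^p$. The balls of radius $2h$ about a maximal $2h$-separated subset of $\mathcal C$ cover $\mathcal C$. Such a subset therefore has at least

$$\Big(\frac a{5h\sqrt p}\Big)^p=\Big(\frac{6k}p\Big)^p>\binom{k+p}p$$

points. The last number is the dimension of the space of polynomials of degree at most $k$ on $\mathbb R^p$. Some nonzero signed measure on the subset thus annihilates all these polynomials. Normalizing its positive and negative parts gives probability laws $\pi_+$ and $\pi_-$. They have disjoint supports and equal moments up to degree $k$.

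*Step 2: the two sample laws are close.* Let $Q_\pm:=\int P_\theta^{\otimes m}d\pi_\pm(\theta)$ and $\pi:=\pi_+-\pi_-$. We have $dP_\theta/dP_0=1+p\langle\theta,\eta\rangle$. The inner product of two such densities in $L^2(P_0)$ is $1+p\langle\theta,\theta'\rangle$, and $|p\langle\theta,\theta'\rangle|\le a^2$. The Cauchy–Schwarz inequality and Step 1 give

$$\begin{aligned}4\,\mathrm{TV}(Q_+,Q_-)^2&\le\iint(1+p\langle\theta,\theta'\rangle)^m\,d\pi(\theta)\,d\pi(\theta')\\&\le4\sum_{k<l\le m}\binom mla^{2l}\le4\sum_{k<l\le m}4^{-l}.\end{aligned}$$

The distance is zero if $k=m$, and is at most $2^{-k}\le1/(8n)$ otherwise.

*Step 3: the two objectives have different stationary points.* Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define

$$\phi(y):=\sum_{\theta\in\operatorname{supp}\pi_+}\chi\Big(\frac{\|y-\theta\|^2}{h^2}\Big)-\sum_{\theta\in\operatorname{supp}\pi_-}\chi\Big(\frac{\|y-\theta\|^2}{h^2}\Big),$$

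$$f(x,y):=\sqrt{1+x^2}+h^{s+1}\sin(x/h)\,\phi(y).$$

The supports of the bumps have disjoint interiors. Hence $\|\nabla^j\phi\|\le C_jh^{-j}$ with $C_j$ independent of $d$, and $f$ has the required derivative bounds.

Let $\xi$ be uniform on $[4n^2]$, and let $\mathbb P_{\eta|\xi}:=P_{\theta_\xi}$. Under hypothesis $\pm$, draw the parameters $\theta_\xi$ independently from $\pi_\pm$. Every realization is an admissible instance, and its objective $F_\pm$ satisfies

$$F_\pm'(x)=\frac x{\sqrt{1+x^2}}\pm h^s\cos(x/h).$$

For $|x|\le h$, the cosine exceeds $1/2$. For $|x|>h$, the first summand has modulus at least $h/\sqrt2$. Therefore $|F_+'(x)|+|F_-'(x)|\ge h^s$ for every $x$.

*Step 4: testing.* Give the algorithm all $n$ contexts and all $mn$ samples in advance. The contexts are distinct with probability at least $7/8$. Given distinct contexts, the samples have law $Q_\pm^{\otimes n}$. The two laws of the data are thus within total variation $1/4$, and

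$$\mathbb E_+|F_+'(\hat x)|+\mathbb E_-|F_-'(\hat x)|\ge\tfrac34h^s.$$

Some realization under one of the hypotheses has risk at least $\frac38h^s\ge c\rho^s$. □

### A.8 Proof of Proposition 3.5

Let $h:=1/(4\sqrt m)$. Take a single context, and let $\eta\in\{\pm1\}$ have mean $\theta\in\{0,h,2h\}$. Up to the rescaling of Appendix A.7, use

$$g=\tfrac12(y-\eta)^2,\qquad f=h^2\sin(x/h)\,\frac{y^2}{h^2+y^2}.$$

For the three values of $\theta$, the derivative $F'(0)$ equals $0$, $h/2$ and $4h/5$, respectively. Since $g$ does not depend on $x$, at $x=0$ we have

$$V:=W\nabla_xL=\frac{Whz^2}{h^2+z^2}\ge0.$$

Let $p_\theta$ be the probability mass function of the $m$ samples. The inequality $(1\pm h)^2\le(1+2h^2)(1\pm2h)$ gives $p_h^2\le e^{2mh^2}p_0\,p_{2h}\le2p_0\,p_{2h}$. By the Cauchy–Schwarz inequality,

$$(\mathbb E_hV)^2\le2\,\mathbb E_0V\cdot\mathbb E_{2h}V.$$

If all three biases were at most $h/20$, the left side would be at least $0.2h^2$ and the right side at most $0.085h^2$. Hence one of the biases exceeds $h/20$. □
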